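# The Cost of Training a Single Quantum Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The perceptron convergence theorem says that linearly separable data can be learned in time polynomial in the inverse margin. We show that this fails for quantum data, and we determine the rate that replaces it. Our perceptron reads off the sign of a band-limited Hamiltonian $A$ on $d$ qubits. Every state with label $y=\pm1$ is promised to lie in the spectral subspace $\gamma\le yA\le 1$, so a perfect classifier exists. For a target loss $\varepsilon\le 0.49$, put $D=\ln(1/\varepsilon)/\sqrt\gamma$. We prove the following.

(i) For constant bandwidth and polynomially bounded weights, a semidefinite program finds a classifier in time $d^{O(D)}$, using one Pauli measurement per sample.

(ii) Take bandwidth 4, small $\gamma$, and both $d$ and the weight bound at least $4D^2$. Then a learner that measures each sample separately with a bounded number of outcomes needs $d^{\Omega(D)}$ samples. This includes single-shot gradient descent on any quantum neural network. Arbitrary single-copy measurements need $2^{\Omega(D)}$ samples.

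(iii) With joint measurements, polynomially many samples suffice. But if post-quantum one-way functions exist, no polynomial-time learner beats random guessing by a constant at bandwidth 4.

(iv) If the two class averages commute with $A$, a single-shot version of Rosenblatt's rule converges in polynomial time, with no convexity assumption.

## 1 Introduction

Quantum neural networks (QNNs) are meant to classify states that arrive as physical systems. Such a sample cannot be copied, and measuring it disturbs it. Heidari, Grama and Szpankowski (2022) proposed a training method that respects these constraints. Their quantum perceptrons (QPs) have band-limited generators, and their randomized quantum stochastic gradient descent (QSGD) measures each sample once. They proved convergence when the expected loss is convex in the parameters, and noted that QNNs do not satisfy this in general.

That leaves a basic question. If a band-limited model fits the data, can a good classifier be found at polynomial cost?

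Classically, the first answer to this question was the perceptron convergence theorem (Rosenblatt 1958; Novikoff 1962). If a single threshold neuron separates the data with a margin, a simple mistake-driven rule learns, whatever the distribution. We study the same problem for one quantum neuron.

Three things change: (i) the features do not commute, so they cannot all be read from one sample; (ii) a sample can be a superposition of many values of the neuron's linear form; and (iii) a correct sign of the *expected* linear form is not enough, since the test state is also available only once. We show that the first is harmless on its own, and that the second and third make training exponentially expensive.

### 1.1 Main Contributions

Let $p$ be the number of Pauli features and $\Lambda$ a bound on the $\ell_1$ norm of the weights. The bandwidth is a constant, and $D=\ln(1/\varepsilon)/\sqrt\gamma$.

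(i) **An algorithm.** Every exactly separable distribution can be learned in time $(p\Lambda)^{O(D)}\mathrm{poly}(d)$ (Theorem 1). Regression on a polynomial approximation of the sign function would give the exponent $\ln(1/\varepsilon)/\gamma$.

(ii) **An exact embedding.** One perceptron of bandwidth 4 and margin $\Omega(1/T^2)$ can simulate any circuit with $T$ gates. The data are exactly separable, and the register added to them is almost independent of the label (Theorem 2 and Corollary 1).

(iii) **A matching lower bound.** For bandwidth 4, small $\gamma$ and $\Lambda=d\ge 4D^2$, learners that extract a bounded number of outcomes from each sample have sample complexity $d^{\Theta(D)}$ (Theorem 3 and Corollary 2). The lower bound allows any architecture, any update rule and unlimited computation.

(iv) **Hardness for all efficient learners.** If post-quantum one-way functions exist, polynomial-time training is impossible at bandwidth 4, even from classical descriptions of the training states (Theorem 4).

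(v) **A convergence theorem.** When the class averages are stationary under the target Hamiltonian, a single-shot rule reaches loss $2p\Lambda/(\gamma\sqrt N)$ after $N$ samples (Theorem 5).

### 1.2 Related Results

The closest model is the Fermi–Dirac neuron of He, Liu and Wilde (2026), which applies $\tanh$ to a parameterized local Hamiltonian. Our perceptron is its zero-temperature limit. They give gradient estimators and numerical experiments, and prove that an evaluation problem for such neurons is BQP-complete. We are not aware of earlier bounds on the complexity of learning these neurons under a margin condition. The quantum perceptron algorithms of Wiebe, Kapoor and Svore (2016) concern classical vectors.

Low-degree regression is a standard tool for agnostic learning (Kalai et al. 2008; Shalev-Shwartz, Shamir and Sridharan 2011). Heidari and Szpankowski (2023) developed a Pauli version. Approximating the sign function outside $(-\gamma,\gamma)$ takes degree of order $\ln(1/\varepsilon)/\gamma$ (Eremenko and Yuditskii 2007). Kanade and Thaler (2014) saved a square root in classical reliable learning by using one-sided approximations. We borrow that idea. To use it with noncommuting features, we combine it with Alberti's (1983) variational formula for fidelity and with noncommutative sums of squares (Navascués, Pironio and Acín 2008).

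Our lower bounds use a circuit clock (Feynman 1985; Kitaev, Shen and Vyalyi 2002) and a polynomial of the kind constructed by Halász (see Borwein, Erdélyi and Kós 1999). The problems that we embed are known to be hard. They are hidden Pauli observables (Chen et al. 2021), which extend sparse parities (Blum et al. 1994), and cryptographic circuits (in the tradition of Kearns and Valiant 1994). Anschuetz and Kiani (2022) proved statistical-query lower bounds for variational circuits. What is new here is that these problems fit inside one neuron, with zero noise and the optimal dependence on the margin.

## 2 Model

### 2.1 Quantum Machine Learning Model

Samples $(\rho,y)$ are drawn independently from an unknown distribution. The learner receives one copy of the $d$-qubit state $\rho$ and sees its label $y\in\{+1,-1\}$. The class averages are
$$\rho_{\pm}=\mathbb E\big[\rho\,\mathbb 1\{y=\pm1\}\big],\qquad \operatorname{tr}\rho_++\operatorname{tr}\rho_-=1 .$$
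A classifier is a two-outcome measurement $M=(M_+,M_-)$, applied to one copy of a fresh state. Its loss is
$$\operatorname{err}(M)=\operatorname{tr}(\rho_+M_-)+\operatorname{tr}(\rho_-M_+).$$
A learner *achieves loss $\varepsilon$* on a family of distributions if $\mathbb E\operatorname{err}(M)\le\varepsilon$ for each of them. It may output any measurement.

A *single-copy learner* measures the samples one at a time and keeps only classical outcomes. Each measurement has finitely many outcomes, and may depend on the current label and on all earlier labels and outcomes. A *$K$-outcome learner* is a single-copy learner whose measurements have at most $K$ outcomes. Randomized QSGD records a predicted label and one ancilla bit per sample. It is therefore a 4-outcome learner, whichever network it trains.

### 2.2 Band-Limited QPs with a Threshold

Write $\sigma^s=\sigma^{s_1}\otimes\cdots\otimes\sigma^{s_d}$ for a Pauli string. Its weight is the number of non-identity factors. Fix a set $\mathcal S$ of $p\ge2$ strings that contains the identity and has weights at most $k$. The bandwidth $k$ is a constant throughout. For real weights $a$, let
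$$A(a)=\sum_{s\in\mathcal S}a_s\sigma^s .$$
This is a sum of generators of band-limited QPs. The *threshold QP* with weights $a$ measures the sign of $A(a)$.

**Definition 1.** Let $0<\gamma\le1/2$ and $\Lambda\ge1$. A distribution is *$(\gamma,\Lambda)$-separable* if there is $a^*$ with $\|a^*\|_1\le\Lambda$ such that, for both labels $y$, the support of $\rho_y$ lies in the span of the eigenvectors of $yA(a^*)$ with eigenvalues in $[\gamma,1]$.

For diagonal features and states, this is the classical condition $\gamma\le y\langle a^*,x\rangle\le1$. In general, $\operatorname{sign}A(a^*)$ has loss zero. Phase estimation implements it to error $\varepsilon$ with $\mathrm{poly}(d,\Lambda,1/\gamma,1/\varepsilon)$ two-qubit gates, so a small band-limited QNN fits the data. A Fermi–Dirac neuron at temperature $\gamma/\ln(1/\varepsilon)$ fits them too.

We always assume $0<\varepsilon\le0.49$ and write
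$$D=\frac{\ln(1/\varepsilon)}{\sqrt\gamma}.$$
We make no attempt to optimize constants.

## 3 Training by a Fidelity Relaxation

### 3.1 A Convex Bound on the Loss

The usual convex surrogates, such as the hinge, logistic and exponential losses, are not operator convex. We use the exponential loss, but take $B=e^{-F}$ as the variable instead of the score $F$. The loss becomes $\operatorname{tr}\rho_+B+\operatorname{tr}\rho_-B^{-1}$, which is convex in $B$. By Alberti's formula, its infimum is twice the root fidelity of $\rho_+$ and $\rho_-$.

**Lemma 1.** Suppose that
$$\begin{pmatrix}B_+&I\\ I&B_-\end{pmatrix}\succeq0 .$$
Then the classifier $M_+=(I+B_+)^{-1}$, $M_-=I-M_+$ satisfies
$$\operatorname{err}(M)\le\operatorname{tr}\rho_+B_++\operatorname{tr}\rho_-B_- .$$

*Proof.* Positivity of the block matrix gives $B_+\succ0$ and $B_-\succeq B_+^{-1}$. Now use $M_-\preceq B_+$ and $M_+\preceq B_+^{-1}$. ∎

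### 3.2 Low-Degree Certificates

We enforce the condition of Lemma 1 by a sum of squares. Set
$$q=\Big\lceil\frac{\ln(16/\varepsilon)}{2\sqrt\gamma}\Big\rceil=O(D),\qquad R=4(q+1)^2(34\Lambda)^{2q}.$$
Let $\mathcal W$ be the set of Pauli strings that equal, up to a phase, a product of $q$ members of $\mathcal S$. Then $|\mathcal W|\le p^q$. For a real symmetric matrix $\Gamma$ indexed by $\{\pm\}\times\mathcal W$, define
$$B_{yy'}(\Gamma)=\sum_{w,w'\in\mathcal W}\Gamma_{(y,w),(y',w')}\,\sigma^w\sigma^{w'},\qquad J(\Gamma)=\sum_y\operatorname{tr}\rho_yB_{yy}(\Gamma).$$
Call $\Gamma$ *feasible* if
$$\Gamma\succeq0,\qquad B_{+-}(\Gamma)=I,\qquad \sum|\Gamma_{(y,w),(y',w')}|\le R. \tag{1}$$
The middle condition is a system of linear equations in Pauli coefficients.

If $\Gamma=\sum_ic_ic_i^{\mathsf T}$, then the block operator $(B_{yy'}(\Gamma))$ equals $\sum_iX_i^\dagger X_i$, where $X_i=\sum_{y,w}c_{i,y,w}\langle y|\otimes\sigma^w$. So Lemma 1 applies to every feasible $\Gamma$, with $B_+=B_{++}(\Gamma)$ and $B_-=B_{--}(\Gamma)$.

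**Lemma 2.** For every $(\gamma,\Lambda)$-separable distribution, there is a feasible $\Gamma$ with $J(\Gamma)\le\varepsilon/4$.

*Proof.* Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and put
$$C(x)=\mathsf T_q\Big(\frac{1+\gamma-2x}{1-\gamma}\Big),\qquad \theta=\frac1{C(0)},\qquad b(x)=\theta\big(1+C(x)^2\big).$$
We have $C(0)\ge\frac12\big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\big)^q\ge\frac12e^{2q\sqrt\gamma}$, so $\theta\le\varepsilon/8$. Also $|C|\le1$ on $[\gamma,1]$, and $C(x)\ge C(0)$ for $x\le0$. Therefore
$$b\le2\theta\ \text{ on }[\gamma,1],\qquad b\ge\theta\ \text{ on }\mathbb R,\qquad b\ge1/\theta\ \text{ on }(-\infty,0].$$
It follows that $b(x)b(-x)\ge1$, so
$$F(x)=\begin{pmatrix}b(x)&1\\1&b(-x)\end{pmatrix}\succeq0\qquad\text{for all real }x.$$

A real symmetric matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $V^{\mathsf T}V$ for some real rectangular matrix polynomial $V$ (Jakubovič 1970; see Hanselka and Sinn 2019). Apply this to $F$, and let $v_+(x),v_-(x)$ be the columns of $V$. Since $\|v_y(x)\|_2^2=b(yx)$, their entries $v_{i,y}$ have degree at most $q$.

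Let $A=A(a^*)$. Each $v_{i,y}(A)$ is Hermitian, so it has a real expansion $\sum_{w\in\mathcal W}c_{i,y,w}\sigma^w$. Take $\Gamma=\sum_ic_ic_i^{\mathsf T}$. Then $B_{yy'}(\Gamma)=F_{yy'}(A)$. Thus $B_{+-}(\Gamma)=I$, and by separability
$$J(\Gamma)=\sum_y\operatorname{tr}\rho_y\,b(yA)\le2\theta\le\varepsilon/4 .$$

It remains to check the norm bound in (1). On $[-1,1]$, the argument of $\mathsf T_q$ has modulus at most 7. Hence $|C|\le14^q$ and $b\le14^{2q}$ there. By Bernstein's inequality, a polynomial of degree at most $q$ bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^q$ on the unit disc. Its coefficients then obey the same bound.

Write $v_y(x)=\sum_jv_y^{(j)}x^j$. Applying the last fact to the inner product of $v_y$ with a unit vector gives $\|v_y^{(j)}\|_2\le34^q$. The Pauli coefficients of $A^j$ have $\ell_1$ norm at most $\Lambda^j$. By Minkowski's inequality,
$$\sum|\Gamma_{(y,w),(y',w')}|\le\sum_i\|c_i\|_1^2\le\Big(\sum_{y}\sum_{j=0}^q\Lambda^j\|v_y^{(j)}\|_2\Big)^2\le R .\qquad∎$$

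The polynomial $b$ only has to be small on one side of the gap, and it may be huge on the other. This is why degree $\ln(1/\varepsilon)/\sqrt\gamma$ is enough.

> **Algorithm 1: Fidelity relaxation**
> 1. Estimate $\operatorname{tr}\rho_y\sigma^u$ to within $\varepsilon/(8R)$, for both labels and every string $\sigma^u$ proportional to a product of two members of $\mathcal W$.
> 2. Substitute the estimates into $J$. Find a feasible $\hat\Gamma$ that minimizes the result to within $\varepsilon/8$.
> 3. Return the classifier of Lemma 1 with $B_+=B_{++}(\hat\Gamma)$.

**Theorem 1.** Algorithm 1 achieves loss $\varepsilon$ on all $(\gamma,\Lambda)$-separable distributions. Training and classification take time $(p\Lambda)^{O(D)}\mathrm{poly}(d)$. Step 1 can be carried out

- by a 2-outcome learner with $(p\Lambda)^{O(D)}$ samples, or
- by a single-copy learner with $(2\Lambda)^{O(D)}\log p$ samples and only single-qubit measurements.

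*Proof.* There are at most $p^{2q}$ strings $u$, each of weight at most $2kq$. Let $\Delta=\ln(p^{2q}/\varepsilon)$, and note that $1/\varepsilon\le e^D$.

For the first option, measure each $\sigma^u$ on its own $O(R^2\varepsilon^{-2}\Delta)$ samples. For each label, average the outcome times the indicator of that label.

For the second option, measure every qubit in a random Pauli basis (Huang, Kueng and Preskill 2020). If the bases match $u$ on its support, record $3^{\mathrm{weight}(u)}$ times the product of the outcomes there. Otherwise record zero. This estimate is unbiased and bounded by $3^{2kq}$. So $O(3^{4kq}R^2\varepsilon^{-2}\Delta)$ samples serve for all $u$.

In both cases, Hoeffding's inequality shows that Step 1 succeeds with probability at least $1-\varepsilon/8$. When it does, the estimated objective is within $\varepsilon/8$ of $J$ on the whole feasible set. Lemma 2 then gives $J(\hat\Gamma)\le5\varepsilon/8$.

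The feasible set is bounded and has the relative interior point $ee^{\mathsf T}+I/(2|\mathcal W|)$, where $e$ is the indicator of the two identity coordinates. The ellipsoid method therefore performs Step 2 in time polynomial in $|\mathcal W|$, $d$ and $\log(R/\varepsilon)$.

Finally, $B_+$ is an explicit sum of at most $p^{2q}$ Pauli strings with total coefficient at most $R$. The function $1/(1+x)$ is 1-Lipschitz on $[0,\infty)$. Phase estimation of $B_+$, followed by a biased coin, implements the classifier to error $\varepsilon/4$ in time $\mathrm{poly}(d,p^q,R,1/\varepsilon)$. By Lemma 1, the expected loss is at most $5\varepsilon/8+\varepsilon/8+\varepsilon/4=\varepsilon$. ∎

## 4 Discussion and Analysis

### 4.1 The Expressive Power of One Threshold QP

We place the gates of a circuit on a short arc of a long ring. The output of the circuit then determines the phase acquired in going around the ring. We construct wave packets that have a definite sign of energy and vanish on the arc. They satisfy the margin condition exactly, yet they do not depend on the gates.

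The packets are built from a Halász-type polynomial. We include a proof of the version that we need.

**Lemma 3.** For every integer $m\ge2$, there is a real polynomial $h$ of degree less than $m$ such that $h(1)=0$, $\;0<|h(z)|\le1$ for $|z|<1$, and $h(0)^2\ge e^{-6/m}$.

*Proof.* Let $Q(x)=\big|\frac1m\sum_{j=0}^{m-1}e^{ijx}\big|^2$. By the Fejér–Riesz theorem, $1-Q(x)=|h(e^{ix})|^2$ for a unique polynomial $h$ with $h(0)>0$ and no zeros in the open disc. It has degree less than $m$, and it is real because $Q$ is even. Clearly $h(1)=0$, and $|h|\le1$ on the disc by the maximum principle. Jensen's formula gives
$$-\ln h(0)^2=\frac1{2\pi}\int_{-\pi}^{\pi}-\ln(1-Q(x))\,dx .$$

For $|x|\le\pi/m$, the bound $1-\cos v\ge2v^2/\pi^2$ on $[-\pi,\pi]$ yields
$$1-Q(x)=\frac1{m^2}\sum_{j,l}\big(1-\cos(j-l)x\big)\ge\frac{(m^2-1)x^2}{3\pi^2}\ge\frac{m^2x^2}{4\pi^2}.$$
This range contributes at most $2(1+\ln2)/m$.

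Elsewhere $Q\le(m\sin\frac\pi{2m})^{-2}\le\frac12$, so $-\ln(1-Q)\le2Q$. The mean of $Q$ is $1/m$, so this range contributes at most $2/m$. The total is less than $6/m$. ∎

Below, a gate is a unitary on at most two qubits, and $Z_1$ is the Pauli $Z$ on the first qubit of the circuit.

**Theorem 2.** Let $T\ge1$ and $m\ge2$ be integers, let $0<\alpha\le Tm$, and set $L=12Tm$. There are $L$-qubit unit vectors $\psi_+,\psi_-$, depending only on $T,m,\alpha$, with the following properties.

(a) Their overlap $\kappa=|\langle\psi_-|\psi_+\rangle|$ satisfies
$$\kappa\ge\frac{|\sin2\pi\alpha|}{2\pi\alpha}\cdot\frac{4^{-\alpha}e^{-36T/m}}{1+2^{-L}} .$$

(b) For every circuit $W$ of $T$ gates on $n$ qubits, there is a Hamiltonian $A=A(a)$ on $L+n$ qubits, with bandwidth 4 and $\|a\|_1\le4L$, such that the following holds. If $W^\dagger Z_1W\omega=y\omega$, then $\psi_y\otimes\omega$ lies in the span of the eigenvectors of $yA$ with eigenvalues in $[\alpha/(3Tm),\,1]$.

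*Proof.* **The Hamiltonian.** For $t\in\mathbb Z_L$, let $|t\rangle$ be the $L$-qubit basis state with a single 1, in position $t$. Write $W=G_T\cdots G_1$, and define
$$F_t=\begin{cases}G_{T-t}\cdots G_1,&0\le t<T,\\ I,&T\le t<L-T,\\ G_{t-L+T+1}\cdots G_1,&L-T\le t<L.\end{cases}$$
Thus $F_0=F_{L-1}=W$. Put $U_t=F_{t+1}F_t^\dagger$ for $t<L-1$, and $U_{L-1}=e^{-2\pi i\alpha Z_1}$. Each $U_t$ is a gate. Let
$$A=\frac i2\sum_{t\in\mathbb Z_L}\Big(|1\rangle\langle0|_{t+1}\otimes|0\rangle\langle1|_t\otimes U_t-\text{h.c.}\Big).$$
Every term acts on at most four qubits. The Pauli coefficients of $|1\rangle\langle0|$ have $\ell_1$ norm 1, and those of a gate have $\ell_1$ norm at most 4. Hence $\|a\|_1\le4L$.

The span of the vectors $|t\rangle\otimes\omega$, over all $t$ and $\omega$, is invariant under $A$. On this span $A=\frac i2(\mathcal U-\mathcal U^\dagger)$, where $\mathcal U=\sum_t|t+1\rangle\langle t|\otimes U_t$ is unitary.

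**Eigenvectors.** Suppose that $W^\dagger Z_1W\omega=y\omega$. For $\nu\in\alpha+\mathbb Z$, let
$$\Phi_\nu=\sum_{t=0}^{L-1}e^{2\pi iy\nu(t+1/2)/L}\,|t\rangle\otimes F_t\omega .$$
Then $\mathcal U\Phi_\nu=e^{-2\pi iy\nu/L}\Phi_\nu$. This is immediate at the sites $1,\dots,L-1$. At site 0, use $U_{L-1}W\omega=e^{-2\pi iy\alpha}W\omega$ and $\nu-\alpha\in\mathbb Z$. Consequently,
$$yA\,\Phi_\nu=\sin(2\pi\nu/L)\,\Phi_\nu. \tag{2}$$

**Wave packets.** Let $z_t=e^{2\pi i(t+1/2)/L}$, and let $\mathcal B$ be the arc of the $2T$ sites with $t<T$ or $t\ge L-T$. With $h$ from Lemma 3, define
$$g(z)=\prod_{t\in\mathcal B}h(\bar z_tz)=\sum_jg_jz^j .$$
The set $\{z_t:t\in\mathcal B\}$ is closed under conjugation. So $g$ is real, and $g(z_t)=g(\bar z_t)=0$ for $t\in\mathcal B$. Moreover $\deg g\le2Tm$, $\;0<|g|\le1$ in the open disc, and $g(0)^2\ge e^{-12T/m}$. Set
$$\tilde\psi_y=\sum_{t=0}^{L-1}e^{2\pi iy\alpha(t+1/2)/L}\,g(z_t^{\,y})\,|t\rangle,\qquad\psi_y=\tilde\psi_y/\|\tilde\psi_y\| .$$
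These vectors are nonzero because $\deg g<L$. They are complex conjugates of each other, and $\|\tilde\psi_y\|^2\le L$.

The amplitudes vanish on $\mathcal B$, and $F_t=I$ outside $\mathcal B$. Therefore
$$\tilde\psi_y\otimes\omega=\sum_jg_j\Phi_{\alpha+j}.$$
All frequencies here lie in $[\alpha,3Tm]=[\alpha,L/4]$. By (2), the eigenvalues of $yA$ that occur lie between $\sin(2\pi\alpha/L)\ge4\alpha/L$ and 1. This proves (b).

**Overlap.** Put $r_{jl}=j+l+2\alpha\in(0,L/2]$. Summing geometric series gives
$$\langle\tilde\psi_-|\tilde\psi_+\rangle=\sum_{j,l}g_jg_l\sum_{t=0}^{L-1}e^{2\pi ir_{jl}(t+1/2)/L}=e^{2\pi i\alpha}\sin(2\pi\alpha)\sum_{j,l}\frac{g_jg_l}{\sin(\pi r_{jl}/L)} .$$
For $0<r<L$, we have $\frac{\pi}{L\sin(\pi r/L)}=\int_0^\infty\frac{x^{r-1}}{1+x^L}\,dx$. Hence
$$\kappa\ge\frac{|\sin2\pi\alpha|}{\pi}\int_0^\infty\frac{x^{2\alpha-1}g(x)^2}{1+x^L}\,dx .$$
The integrand is nonnegative, so we may restrict the integral to $[0,1/2]$. The function $-\ln|g|$ is nonnegative and harmonic in the open disc. Harnack's inequality gives $g(x)^2\ge g(0)^6\ge e^{-36T/m}$ on $[0,1/2]$. Since $\int_0^{1/2}x^{2\alpha-1}dx=4^{-\alpha}/(2\alpha)$, part (a) follows. ∎

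We use two settings of the parameters.

**Corollary 1.** For every $T\ge1$, the embedding of Theorem 2 can be chosen in either of the following ways.

(a) For $\gamma\le1/16$: the margin is at least $\gamma$, $\;L\le24T/\sqrt\gamma$, and $\kappa\ge e^{-4-51T\sqrt\gamma}$.

(b) For $0<\eta\le1/40$: the margin is at least $\eta^2/(6T^2)$, $\;L\le24T^2/\eta$, and $\sqrt{1-\kappa^2}\le9\sqrt\eta$.

*Proof.* For (a), take $m=\lceil1/\sqrt\gamma\rceil$, and let $\alpha$ be the least element of $\frac14+\mathbb Z$ with $\alpha\ge3Tm\gamma$. Then $\alpha\le6T\sqrt\gamma+1\le Tm$. Using $\alpha\le e^{\alpha-1}$, we get
$$\kappa\ge\frac{4^{-\alpha}e^{-36T\sqrt\gamma}}{4\pi\alpha}\ge e^{-1.54-2.39\alpha-36T\sqrt\gamma}\ge e^{-4-51T\sqrt\gamma}.$$

For (b), take $\alpha=\eta$ and $m=\lceil T/\eta\rceil$. Then
$$\kappa\ge(1-\eta)(1-1.39\eta)(1-36\eta)(1-\eta)\ge1-40\eta ,$$
so $1-\kappa^2\le80\eta$. ∎

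### 4.2 Sample Complexity

**Theorem 3.** There are absolute constants $c,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, let $d\ge4D^2$ and $\Lambda\ge4D^2$, and let $\mathcal S$ contain all strings of weight at most 4. To achieve loss $\varepsilon$ on all $(\gamma,\Lambda)$-separable distributions,

- a $K$-outcome learner needs at least $d^{cD}/K$ samples, and
- a single-copy learner needs at least $2^{cD}$ samples.

*Proof.* **Parameters.** Let $c_0=10^{-8}$ and $T=\lfloor c_0D\rfloor$. For small $\gamma_0$ we have $T\ge c_0D/2$. The Helstrom error for distinguishing $\psi_+$ from $\psi_-$ with equal priors is
$$\varepsilon_0=\tfrac12\big(1-\sqrt{1-\kappa^2}\big)\ge\kappa^2/4 .$$
We choose an embedding with margin at least $\gamma$, with $L\le D^2$, and with $\varepsilon_0\ge1.01\,\varepsilon$.

- If $\varepsilon\le e^{-20}$, use Corollary 1(a). Since $102T\sqrt\gamma\le\frac12\ln(1/\varepsilon)$, we get $\varepsilon_0\ge e^{-9.4}\sqrt\varepsilon\ge1.01\,\varepsilon$.
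- Otherwise, use Corollary 1(b) with $\eta=10^{-6}$. Now $T\le20c_0/\sqrt\gamma$, so the margin is at least $\gamma$. Also $\varepsilon_0\ge0.495\ge1.01\,\varepsilon$.

In both cases the bound on $L$ follows from Corollary 1.

**Hard distributions.** Let $n=d-L\ge d/2$. Choose $S=\pm\sigma^s$ uniformly, with a random sign and a random string of weight exactly $T$ on $n$ qubits. Draw $y$ uniformly, and give the learner the state
$$|\psi_y\rangle\langle\psi_y|\otimes\frac{I+yS}{2^n}. \tag{3}$$
We can write $S=W^\dagger Z_1W$ with $T$ Clifford gates. The first $T-1$ reduce the string to one qubit, and the last maps it to $Z_1$. By Theorem 2, distribution (3) is $(\gamma,\Lambda)$-separable.

The *null distribution* replaces $I+yS$ by $I$. It is the average of (3) over $S$, and every classifier has loss at least $\varepsilon_0$ on it.

**One measurement.** Fix a label $y$ and a measurement $\{N_o\}$. It induces effects $E_o=\langle\psi_y|N_o|\psi_y\rangle$ on the last $n$ qubits. The $\chi^2$ divergence of its outcome under (3) from its outcome under the null is
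$$\chi^2(S)=\sum_o\frac{(\operatorname{tr}E_oS)^2}{2^n\operatorname{tr}E_o},$$
where zero effects are omitted. We bound $\mathbb E_S\chi^2(S)$ in two ways.

First, Parseval's identity gives $\sum_s(\operatorname{tr}E_o\sigma^s)^2=2^n\operatorname{tr}E_o^2\le2^n\operatorname{tr}E_o$. With $K$ outcomes, and since $T\le\sqrt d$,
$$\mathbb E_S\chi^2(S)\le\frac{K}{3^T\binom nT}\le Kd^{-T/2}. \tag{4}$$

Second, fix the support of $S$, and let $E_o'$ be the partial trace of $E_o$ onto it. The sum of $(\operatorname{tr}E_o\sigma^s)^2$ over the $3^T$ strings with this support is at most $2^T\operatorname{tr}(E_o'^2)\le2^T(\operatorname{tr}E_o)^2$. For any number of outcomes, therefore,
$$\mathbb E_S\chi^2(S)\le(2/3)^T. \tag{5}$$
Let $\delta$ be the bound in (4) or (5), according to the type of learner.

**Adaptive measurements.** Run the learner on $N$ null samples, and draw $S$ independently. Write $\mathbb E_0$ for expectation in this experiment. Let $\ell_t$ be the likelihood ratio of the first $t$ labels and outcomes under (3) against the null. Given $S$ and the learner's private randomness, $\ell_t$ is a martingale with $\ell_0=1$.

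Put $\zeta=1/200$, and let $\tau$ be the first time at which $|\ell_t-1|>\zeta$. Let $\chi_t^2$ be the divergence of the $t$th measurement. That measurement is independent of $S$, so $\mathbb E_0\chi_t^2\le\delta$. Orthogonality of martingale increments gives
$$\mathbb E_0(\ell_{\tau\wedge N}-1)^2=\sum_{t=1}^N\mathbb E_0\big[\mathbb 1\{\tau\ge t\}\,\ell_{t-1}^2\chi_t^2\big]\le(1+\zeta)^2N\delta .$$
Hence $\tau\le N$ has probability at most $(1+\zeta)^2\zeta^{-2}N\delta$.

Let $M$ be the learner's output, and let $\operatorname{err}_S(M)$ be its loss on (3). In this experiment $M$ is independent of $S$, so $\mathbb E_0\operatorname{err}_S(M)\ge\varepsilon_0$. The learner's true expected loss, averaged over $S$, is $\mathbb E_0[\ell_N\operatorname{err}_S(M)]$. Thus
$$\varepsilon\ge\mathbb E_0[\ell_N\operatorname{err}_S(M)]\ge(1-\zeta)\Big(1.01\,\varepsilon-(1+\zeta)^2\zeta^{-2}N\delta\Big).$$
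Since $1.01(1-\zeta)>1$, we obtain $N\ge c_1\varepsilon/\delta$ for an absolute constant $c_1>0$.

Finally, $\varepsilon=e^{-D\sqrt\gamma}$ and $T\ge c_0D/2$. For small $\gamma_0$, this gives $c_1\varepsilon\ge(2/3)^{T/2}$. Both claims now follow from (4) and (5). ∎

Combining Theorems 1 and 3 gives the tight result.

**Corollary 2.** Let $\mathcal S$ be the set of all strings of weight at most 4. Let $\gamma\le\gamma_0$ and $\Lambda=d\ge4D^2$, and fix $K\ge2$. The optimal number of samples for a $K$-outcome learner to achieve loss $\varepsilon$ is
$$d^{\,\Theta(\ln(1/\varepsilon)/\sqrt\gamma)} .$$
Algorithm 1 attains this bound, and its running time has the same form.

The lower bound applies to randomized QSGD for every network, initialization and step size. It also shows that, even at a small constant margin, a $K$-outcome learner cannot reach loss $1/d$ with polynomially many samples.

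### 4.3 Joint Measurements and Running Time

The preceding bounds do not reflect a lack of information in the samples.

**Proposition 1.** A learner that measures its samples jointly achieves loss $\varepsilon$ on all $(\gamma,\Lambda)$-separable distributions with $O\big(p\,\varepsilon^{-2}\log\frac{p\Lambda}{\gamma\varepsilon}\big)$ samples.

*Proof.* Let $\beta=\gamma\sqrt\varepsilon/2$. Round each coordinate of $a^*$ toward zero to a multiple of $\beta/p$. The result $a'$ lies in a fixed grid of at most $(2p\Lambda/\beta+1)^p$ points, and $\|A(a')-A(a^*)\|\le\beta$.

By the $\sin\Theta$ theorem of Davis and Kahan (1970), the projectors onto $\{yA(a^*)\ge\gamma\}$ and $\{yA(a')\le0\}$ have a product of norm at most $\beta/\gamma$. So the threshold QP with weights $a'$ has loss at most $\varepsilon/4$.

Given $N$ copies of a state and $H$ effects, one can select an effect whose acceptance probability is, in expectation, within $O(\sqrt{\ln H/N})$ of the largest (Chen et al. 2026, Theorem A.2). Apply this to the labeled state and the effects "the prediction is correct", one for each grid point. ∎

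This learner is inefficient, and under a standard assumption it has to be. A *weak pseudorandom function* is a keyed family $f:\{0,1\}^\lambda\to\{\pm1\}$ with polynomial-size classical circuits and the following property. No polynomial-size quantum circuit, given uniformly random labeled points, predicts $f$ at a fresh random point with non-negligible advantage. Such families exist if there are one-way functions secure against polynomial-size quantum circuits (Håstad et al. 1999; Goldreich, Goldwasser and Micali 1986; Zhandry 2012).

**Theorem 4.** Assume that weak pseudorandom functions exist, and fix $\xi>0$. No quantum learner that trains and classifies in time $\mathrm{poly}(d,\Lambda,1/\gamma)$ achieves loss $\frac12-\xi$ on all $(\gamma,\Lambda)$-separable distributions of bandwidth 4. This remains true if the learner is given classical descriptions of the training states.

*Proof.* Compute $f$ reversibly by a circuit $W$ of $T=\mathrm{poly}(\lambda)$ gates, so that $W^\dagger Z_1W|x,0\rangle=f(x)|x,0\rangle$. Pad the circuit so that $T$ does not depend on the key. Apply Corollary 1(b) with a constant $\eta$ such that $9\sqrt\eta\le\xi/2$.

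For uniform $x$, the samples
$$\big(\psi_{f(x)}\otimes|x,0\rangle,\ f(x)\big)$$
are $(\gamma,\Lambda)$-separable, with $d$, $\Lambda$ and $1/\gamma$ polynomial in $\lambda$.

The vectors $\psi_\pm$ have $L$ amplitudes each and do not depend on the key. We hard-wire them into an adversary to exponential precision. From a labeled point $(x,f(x))$, the adversary can then prepare or describe the corresponding training state. It runs the learner on these states.

Given a fresh point $x$, the adversary applies the learned classifier to $\psi_+\otimes|x,0\rangle$. This state is within trace distance $\sqrt{1-\kappa^2}\le\xi/2$ of the true test state. So the prediction is wrong with probability at most $\frac12-\frac\xi2$, up to a negligible term. This contradicts the security of $f$. ∎

### 4.4 Convergence Rate for Stationary Data

The hard states are superpositions of different energies of the same sign. We now show that training is easy when the class averages have no such coherence. This is the case for mixtures of eigenstates of $A(a^*)$ and for states averaged over its time evolution. The features may still fail to commute with each other and with the data.

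Let $\varphi(x)$ be $2x/\gamma$ clipped to $[-1,1]$. Let $M^a$ be the classifier with effects $\frac12\big(I\pm\varphi(A(a))\big)$.

> **Algorithm 2: Single-shot perceptron rule**
> 1. Set $a=0$ and $\beta=\Lambda/\sqrt N$.
> 2. For each of the $N$ samples $(\rho,y)$:
>    - Choose $s\in\mathcal S$ uniformly. Measure $\sigma^s$ projectively, with outcome $b\in\{\pm1\}$.
>    - Apply $M^a$ to the post-measurement state.
>    - If the prediction differs from $y$, set $a_s\leftarrow a_s+\beta yb$.
> 3. Return one of the $N$ classifiers used in Step 2, chosen uniformly.

Like randomized QSGD, this is a 4-outcome learner that updates one random coordinate per sample.

**Theorem 5.** Suppose that the distribution is $(\gamma,\Lambda)$-separable by $a^*$, and that $\rho_+$ and $\rho_-$ commute with $A(a^*)$. Then the output $M$ of Algorithm 2 satisfies
$$\mathbb E\operatorname{err}(M)\le\frac{2p\Lambda}{\gamma\sqrt N}.$$

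*Proof.* Put $f=(1-\varphi)/2$, so that $\operatorname{err}(M^a)=\sum_y\operatorname{tr}\rho_yf(yA(a))$. Write one update as $a\leftarrow a+\beta z$, where $\|z\|_2\le1$.

The projectors $\Pi_b=(I+b\sigma^s)/2$ satisfy $\sum_bb\,\Pi_b\rho\Pi_b=\frac12(\sigma^s\rho+\rho\sigma^s)$. Hence, conditionally on $a$ and for every vector $v$,
$$\langle\mathbb Ez,v\rangle=\frac1p\sum_y\operatorname{Re}\operatorname{tr}\big[\rho_y\,yA(v)\,f(yA(a))\big].$$

Take $v=a^*$. Commutation and separability give $\rho_y\,yA(a^*)\succeq\gamma\rho_y$. Since $f\ge0$, we get $\langle\mathbb Ez,a^*\rangle\ge\frac\gamma p\operatorname{err}(M^a)$.

Take $v=a$. Since $f$ vanishes on $[\gamma/2,\infty)$, we have $xf(x)\le\frac\gamma2f(x)$ for all $x$. So $\langle\mathbb Ez,a\rangle\le\frac\gamma{2p}\operatorname{err}(M^a)$.

As in Novikoff's argument, these combine to give
$$\mathbb E\|a+\beta z-a^*\|_2^2\le\|a-a^*\|_2^2-\frac{\beta\gamma}p\operatorname{err}(M^a)+\beta^2 .$$
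Sum over the $N$ steps and use $\|a^*\|_2\le\Lambda$. The average expected loss is at most $\frac p\gamma\big(\frac{\Lambda^2}{\beta N}+\beta\big)$, which is the stated bound. ∎

The function $\varphi$ is $(2/\gamma)$-Lipschitz, and $\|a\|_1\le\Lambda\sqrt N$ throughout. Phase estimation therefore implements each $M^a$ to accuracy $\varepsilon/N$ in polynomial time. This changes the expected loss by $O(\varepsilon)$.

## 5 Comparison of Training Costs

Table 1 collects the results in the setting of Corollary 2.

| Data | Learner | Samples | Time |
|---|---|---|---|
| Separable and stationary | 4-outcome | $O(p^2\Lambda^2/(\gamma\varepsilon)^2)$ | polynomial |
| Separable | $K$-outcome, fixed $K\ge2$ | $d^{\Theta(D)}$ | $d^{\Theta(D)}$ |
| Separable | single-copy | between $2^{\Omega(D)}$ and $d^{O(D)}$ | between $2^{\Omega(D)}$ and $d^{O(D)}$ |
| Separable | joint measurements | polynomial | not polynomial, given the assumption of Theorem 4 |

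*Table 1: Cost of reaching loss $\varepsilon$ at bandwidth 4, with $\gamma\le\gamma_0$ and $\Lambda=d\ge4D^2$. Polynomial means polynomial in $d$, $1/\gamma$ and $1/\varepsilon$.*

The first two rows can involve the same Hamiltonian and the same distribution of energies. Averaging the hard states (3) over the evolution $e^{itA}$ changes neither, and it moves the problem from the second row to the first.

## Concluding Remarks

A band-limited generator, a perfect classifier and a margin are together not enough for scalable training on quantum data. For learners that extract a bounded amount of information from each sample, the cost is $d^{\Theta(\ln(1/\varepsilon)/\sqrt\gamma)}$ in the range of Corollary 2, and a convex fidelity relaxation attains it. A general polynomial convergence guarantee for QNNs therefore needs a further assumption, and stationarity of the data is one that works.

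Some questions remain open.

- The lower bounds use bandwidth 4. We do not know whether they hold at bandwidth 2.
- For general single-copy learners, the sample bounds $2^{\Omega(D)}$ and $(2\Lambda)^{O(D)}\log p$ are not matched.
- Definition 1 measures the margin relative to the largest energy in the data. If one instead normalizes $\|a^*\|_1\le1$, then rescaling our results gives, for fixed $\varepsilon$ and large $d$, a $K$-outcome cost between $d^{\Omega(\gamma^{-1/4})}$ and $d^{O(\gamma^{-1/2})}$. We do not determine the exponent in that normalization.
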